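# Active Monotone Classification When Errors Are Counted by Entity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entity matching is often reduced to classification. Each candidate pair of entities becomes a point of similarity scores, a human reveals the labels of a few points, and a monotone classifier labels the rest. The existing theory counts the misclassified *pairs*. It shows that the number of labels needed is governed by the dominance width $w$ of the points.

This paper asks what happens if we instead count the *entities* that take part in a misclassified pair. Let $k$ be the smallest count achieved by a monotone classifier. Learning the labels of a single entity may already take $w$ probes. Nevertheless, we show that $\tilde O(w)$ probes in total suffice for expected error $(3/2+\epsilon)k$, without knowledge of $k$. The ratio $3/2$ is an exact threshold: any smaller constant requires probing a constant fraction of the points, even in one dimension. If no entity's labels contradict one another, the cost of every constant ratio in $(1,3/2)$ is $\tilde\Theta(w^2)$. We also obtain a constant ratio with $\tilde O(w)$ probes in polynomial time.

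**Keywords:** Active Learning, Monotone Classification, Entity Matching

## 1 INTRODUCTION

Suppose that a retailer wants to link every product in its catalog $X$ to the listings for that product in a marketplace $Y$. A common pipeline scores each candidate pair $(x,y)$ on $d$ similarity measures, producing a point in $\mathbb{R}^d$. The label of the point says whether $x$ and $y$ match, and finding it out takes human labor. The retailer buys a few labels and fits a monotone classifier, under which raising a score never turns a match into a non-match. Tao [15] began the theoretical study of this task, showing that few labels suffice to come within a factor 2 of the least number of misclassified pairs.

The retailer, however, may care more about how many *products* have a wrong list of matches, since each such list must be repaired. Noise also tends to arrive by entity, because one mistyped record corrupts the scores of all its pairs. When pairs are counted, that record can outvote many sound ones.

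The two measures can be far apart. On a line, place $m^2$ label-1 points, all belonging to one entity. Above them, place $m$ label-0 points belonging to $m$ other entities. The least number of wrong pairs is $m$. Every monotone classifier with fewer than $m^2$ wrong pairs maps all the upper points to 1, and so fails at least $m$ entities. The all-0 classifier fails only one.

We therefore ask: *how many labels are needed to approximately minimize the number of wrongly matched entities?*

### 1.1 Problem Definitions

Let $P$ be a set of $n$ points in $\mathbb{R}^d$. Each $p\in P$ has a hidden $label(p)\in\{0,1\}$, and the labels are arbitrary. A *probe* reveals one label. The *cost* of an algorithm is its number of probes.

A point $p$ *dominates* $q$ if $p[i]\ge q[i]$ for all $i$. A classifier $\mathcal F:\mathbb{R}^d\to\{0,1\}$ is *monotone* if $\mathcal F(p)\ge\mathcal F(q)$ whenever $p$ dominates $q$. We identify classifiers that agree on $P$. The *width* $w$ is the largest number of points of $P$ none of which dominates another.

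The input also specifies a set $\mathcal E$ of $N$ *entities*. Each $e\in\mathcal E$ *owns* a known nonempty set $P_e\subseteq P$. We say that $\mathcal F$ *fails* $e$ if $\mathcal F(p)\ne label(p)$ for some $p\in P_e$, and define
$$error(\mathcal F)=|\{e\in\mathcal E\mid \mathcal F\text{ fails }e\}|.$$
Let $k$ be the minimum error of a monotone classifier. The algorithm is not told $k$.

> **Problem 1** (*Entity-Level Active Monotone Classification*): Using few probes, find a monotone classifier whose expected error is a small multiple of $k$.

Expectations are over the algorithm's random choices. Throughout, $L=\lceil\log_2(2nN)\rceil$, and $\tilde O$ and $\tilde\Theta$ hide powers of $L$.

**Remarks.** The sets $P_e$ may overlap, so we can count the entities of $X$ alone or those of $X\cup Y$. If every point is an entity of its own, we recover Problem 1 of [15].

Call an input *coherent* if, for each entity $e$, some monotone classifier does not fail $e$. In a coherent input, entities may contradict each other, but none contradicts itself.

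### 1.2 Related Work

**Monotone Classification.** For errors counted by pair, Tao [15] obtained ratio 2 with $O(w(1+\log\frac nw))$ expected probes. He also proved this cost necessary for any finite ratio. Tao and Wang [17] and Tao [16] reached ratio $1+\epsilon$ with $\tilde O(w/\epsilon^2)$ probes. By the example above, these guarantees do not carry over to Problem 1, and neither would an exact minimization of the wrong pairs. We borrow from [15] the use of binary search on chains, and the placement of hard instances in incomparable boxes.

**Active Learning.** Recent general results on agnostic active learning [8, 14] charge one query and one unit of loss per example. Multi-group active learning [13] controls the largest average loss of a group. Our measure is instead the subset 0/1 loss of multi-label classification [3], with each label paid for separately.

One could treat an entity as a single example and learn all of its labels. But one entity can cost $w$ probes, and $w$ entities may have to be inspected, so this route costs $\Omega(w^2)$ in the worst case. We know of no earlier bound for Problem 1.

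**Learning from Untrusted Sources.** Qiao [12] studies users who supply labeled samples, some of them adversarially. Each honest user must receive a personal, approximately correct classifier, and the sample cost necessarily grows with the product of the VC dimension and the number of adversaries. We need one common classifier that is exactly right on most entities. Section 3.1 shares with [12] the enumeration of consistent subsets of sources. It also selects among candidate label vectors by probing where they differ, as in interactive recommendation [1]. Section 2 charges discarded good data to discarded bad data, as in the local-ratio method [2] and in filtering for robust statistics [6].

**Vertex Cover.** Even with all labels known, Problem 1 contains vertex cover. Take an entity for each non-isolated vertex. For each edge $\{u,v\}$, place a label-1 point of $u$ below a label-0 point of $v$, keeping different edges incomparable. Hence every constant ratio below 2 is computationally hard under the Unique Games Conjecture [10]; a recent preprint [11] claims NP-hardness outright. As in [15], our main concern is probes rather than CPU time.

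The constant $3/2$ appears in the work of Derakhshan, Durvasula and Haghtalab [4] and Derakhshan, Ghasemi and Rajaraman [5]. They show how to commit to a vertex cover that adds, in expectation, at most half as much again to an unknown cover. Section 3.3 gives an explicit form of their fact with a different proof. Our main work lies in reaching that step with $\tilde O(w)$ probes.

### 1.3 Our Results

Our main result shows that the width still governs the cost, and locates the ratio at which it stops doing so.

**Theorem 1.** *Let $0<\epsilon\le1/2$. For Problem 1:*

- *there is an algorithm with expected error at most $(3/2+\epsilon)k$ and expected cost $O(wL^7/\epsilon^{10})$;*
- *for all integers $k,h\ge1$, there is a set of inputs with $n=2k(h+2)$ points, $4k$ entities, width $k$ and minimum error $k$, on which guaranteeing expected error at most $(3/2-\epsilon)k$ requires worst-case expected cost at least $\epsilon n/6$. The inputs are two-dimensional, and one-dimensional if $k=1$.*

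For fixed $\epsilon$, the first bullet is optimal up to logarithmic factors, by the lower bound of [15]. We have not optimized the exponents.

The second bullet uses entities that contradict themselves. Excluding them lowers the cost of small ratios, but the threshold stays at $3/2$.

**Theorem 2.** *Let $0<\epsilon\le1/2$. For Problem 1 on coherent inputs:*

- *there is an algorithm with expected error at most $(1+\epsilon)k$ and expected cost $O(w^2L^2/\epsilon^4+wL^7/\epsilon^{10})$;*
- *for every $w\ge2$, there is a set of two-dimensional inputs with width $w$ and $n,N=O(w^2)$, on which guaranteeing expected error at most $(3/2-\epsilon)k$ requires worst-case expected cost at least $\epsilon\lfloor w^2/4\rfloor$.*

Both lower bounds hold even when every point has a single owner. For a constant ratio $c$, the worst-case costs are as follows.

| | $1<c<3/2$ | $c>3/2$ |
|---|---|---|
| pairs [15, 16, 17] | $\tilde\Theta(w)$ | $\tilde\Theta(w)$ |
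| entities, coherent inputs | $\tilde\Theta(w^2)$ | $\tilde\Theta(w)$ |
| entities, all inputs | $\Theta(n)$ | $\tilde\Theta(w)$ |

The algorithms above take exponential CPU time, as the reduction from vertex cover leads one to expect. A larger constant can be achieved efficiently.

**Theorem 3.** *For Problem 1, there is a polynomial-time algorithm with expected error at most $38k$ and expected cost $O(wL^4)$.*

## 2 WARM UP: A CONSTANT RATIO

Fix an optimal monotone classifier $\mathcal F^*$. The $k$ entities it fails are *bad*, and the others are *good*.

A *chain* is a set of points totally ordered by dominance. By Dilworth's theorem [7], $P$ can be partitioned into $w$ chains, and such a partition can be found in polynomial time. Fix one. If the labels on a subset of a chain are monotone, binary search finds them all with at most $L$ probes. Also, there are at most $(n+1)^w\le2^{wL}$ monotone classifiers.

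All our algorithms begin by setting aside $O(k)$ entities and guessing the labels of the others.

**Lemma 1.** *For any integer $\Lambda\ge1$, we can compute a set $U\subseteq\mathcal E$ and a function $g:P\to\{0,1\}$, not necessarily monotone, such that:*

- *$\mathbf E[|U|]\le(2\Lambda+14)k$;*
- *in expectation, at most $28k/\Lambda$ good entities outside $U$ own a point where $g\ne\mathcal F^*$.*

*With $T=16L+\Lambda$, the expected cost is $O(wLT^2\log(TnN))$. The CPU time is polynomial in the input size and $\Lambda$.*

### 2.1 Algorithm

We cut the chains into pieces and label each piece by a vote among its owners. The danger is that the same few bad entities win many votes, harming different good entities each time. We therefore let an outvoted entity occasionally move a whole group of voters into $U$. Each entity gets one such chance per round, however many votes it lost.

A *window* is a set of consecutive points of a chain. The windows always partition $P$. Initially they are the $w$ chains, and $U=\emptyset$. Set $\tau=\Lambda/T\le1$. The algorithm runs $T$ rounds of three steps.

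**Step 1: Vote.** For each window $W$, let $A(W)$ be the set of entities outside $U$ that own a point of $W$. This set stays frozen during the round. Windows with $A(W)=\emptyset$ take no part in the round and get $\ell(W)=0$.

For every other window, let each $e\in A(W)$ be represented by a fixed point of $P_e\cap W$. Draw $\Theta(\log(TnN))$ entities from $A(W)$ uniformly with replacement, probe their representatives, and let $\ell(W)$ be the majority label. The *supporters* of $W$ are all the entities of $A(W)$ whose representatives have label $\ell(W)$. The vote is *accurate* if there are at least $|A(W)|/3$ supporters. By Hoeffding's inequality, we can make each vote accurate with probability at least $1-1/(TnN)$.

The next step uses the following terms.

- The *scale* $s(W)$ is the largest power of 2 not exceeding $|A(W)|$. Two windows have the same *type* if they lie on the same chain and have the same $s$ and $\ell$.
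- $W$ is *fresh* as long as $|A(W)\cap U|\le|A(W)|/6$.
- The *leader* of a type is its lowest fresh window if $\ell=1$, and its highest fresh window if $\ell=0$. The other fresh windows are *followers*. These roles are updated as $U$ grows.
- An entity $e\in A(W)$ *objects* to $W$ if $\ell(W)=1$ and the lowest point of $P_e\cap W$ has label 0, or if $\ell(W)=0$ and the highest such point has label 1. One probe tests this.

**Step 2: Challenge.** Every entity $e$ takes one turn, in a fixed order:

```
Turn of e
1. draw u uniformly from [0, 1]
2. for each follower W with e ∈ A(W) and u ≤ τ/s(W),
       test whether e objects to W
3. if an objection was found then
4.     among those windows, take W with the smallest s(W),
           breaking ties in a fixed order
5.     add A(W') to U, where W' is the leader of W's type
```

**Step 3: Split.** Cut every leader with at least two points into two halves whose sizes differ by at most 1.

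After the last round, let $g(p)$ be the majority value, over all rounds, of $\ell$ on the window containing $p$. Ties are broken arbitrarily.

### 2.2 Bounding the Error

Call a turn *active* if, when it begins, its entity objects to some follower, whether or not that follower gets tested. In an active turn, let $W$ be the first such follower in the order of Line 4.

If $u\le\tau/s(W)$, then $W$ is tested and chosen. Otherwise, no follower that the entity objects to is tested. Hence Line 5 is executed with probability exactly $\tau/s(W)$. It adds fewer than $2s(W)$ entities, so an active turn enlarges $U$ by at most $2\tau$ in expectation. Other turns leave $U$ unchanged.

Let $a$ be the total number of active turns of good entities.

**Lemma 2.** $\mathbf E[a]\le7k/\tau$.

*Proof.* Consider an active turn of a good entity, with $W$ as above and $W'$ the leader of its type. By symmetry, assume $\ell(W)=1$. The objection exhibits a point of $W$ on which $\mathcal F^*$ is 0. As $W'$ lies below $W$, the classifier $\mathcal F^*$ is 0 throughout $W'$. Every supporter of $W'$ owns a label-1 point there, and is therefore bad.

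A supporter always exists. So if $k=0$, there is no such turn and $a=0$. Assume now $k\ge1$.

Suppose that all the votes of the current round are accurate. Since $W'$ is fresh, at least $|A(W')|(1/3-1/6)\ge s(W)/6$ of its supporters are still outside $U$. Conditioned on the past, the turn thus adds at least $\tau/6$ new bad entities to $U$ in expectation. Only $k$ bad entities can ever be added, so the expected number of such turns is at most $6k/\tau$.

There are at most $n$ windows, so a round contains an inaccurate vote with probability at most $1/(TN)$. The expected total number of turns in such rounds is at most $1\le k/\tau$. □

Bad entities take $Tk$ turns. Hence
$$\mathbf E[|U|]\le2\tau\,(Tk+\mathbf E[a])\le(2\Lambda+14)k,$$
which is the first bullet of Lemma 1.

**Lemma 3.** *If a good entity $e$ finishes outside $U$ and owns a point $p$ with $g(p)\ne\mathcal F^*(p)$, then $e$ has at least $T/4$ active turns.*

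*Proof.* Let $W_p$ denote the current window of $p$. In at least $T/2$ rounds, $\ell(W_p)\ne label(p)$. In each of them $e$ objects to $W_p$, because the labels on $P_e$ are monotone. At the end of Step 2 of such a round, one of three cases holds.

- *$W_p$ is a leader.* It is not $\{p\}$, since the vote would then have returned $label(p)$. So it is split. This happens at most $\lceil\log_2n\rceil$ times.
- *$W_p$ is not fresh.* The number of its owners outside $U$ has dropped below $5/6$ of its value at the start of the round. That number never increases, and it stays positive because of $e$. This happens at most $\log_{6/5}N\le4\log_2N$ times.
- *$W_p$ is a follower.* Freshness is never regained within a round, so $W_p$ and its present leader were both fresh when the turn of $e$ began. Thus $W_p$ was a follower then, and the turn was active.

The first two cases account for at most $4L\le T/4$ rounds. □

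By Lemmas 2 and 3, the expected number of such entities is at most $4\,\mathbf E[a]/T\le28k/\Lambda$. This is the second bullet of Lemma 1.

### 2.3 Bounding the Probing Cost

A round has at most $2wL$ types, and Step 3 splits at most one window per type. There are thus never more than $3wLT$ windows.

In one round, a window $W$ costs $O(\log(TnN))$ probes in Step 1. In Step 2 it costs at most $|A(W)|\,\tau/s(W)\le2$ probes in expectation. Summing over windows and rounds completes the proof of Lemma 1.

**Proof of Theorem 3.** Apply Lemma 1 with $\Lambda=4$. Let $B$ consist of the entities outside $U$ that are bad or own a point where $g\ne\mathcal F^*$. Then $\mathbf E[|U|]\le22k$ and $\mathbf E[|B|]\le8k$.

Say that two entities outside $U$, possibly equal, *clash* if a point of one with $g=0$ dominates a point of the other with $g=1$. While there is a clash, discard the entities in it. Every clash involves a member of $B$, so at most $|B|$ entities outside $B$ are discarded.

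Return the classifier that maps a point to 1 exactly when it dominates a point with $g=1$ owned by a surviving entity. It agrees with $g$ on all points of the survivors. Its error is therefore at most $|U|+2|B|$, whose expectation is at most $38k$. □

## 3 THE RATIO 3/2

With a large $\Lambda$, Lemma 1 gives the labels of nearly all the good entities outside $U$. Since $|U|=O(\Lambda k)$ in expectation, it would suffice to learn the labels of $\tilde O(w)$ random entities of $U$. Doing so by binary search costs $\tilde O(w^2)$.

We will reduce the cost per entity to $\tilde O(1)$ by bootstrapping. Reading some entities yields a cheaper way to read others, which lets us afford twice as many, and so on. The argument does not need the good entities to be a majority of $U$.

We use the following standard bound, proved in Appendix A.

**Proposition 1.** *Consider at most $2^\lambda$ subsets of a finite nonempty set $V$, where $\lambda\ge1$. Draw $M$ elements of $V$ uniformly and independently. The largest difference, over these subsets, between the fraction of the sample and the fraction of $V$ lying in the subset has expectation at most $\sqrt{\lambda/M}$.*

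### 3.1 Reading an Entity Cheaply

Fix a nonempty $U$. A *report* on an entity $e$ is a function $P_e\to\{0,1\}$. A classifier *satisfies* the report if the two agree on $P_e$, and *violates* it otherwise. The report is *clean* if $e$ is good and $\mathcal F^*$ satisfies it. Otherwise it is *dirty*.

A set $S$ of reports is *consistent* if some monotone classifier satisfies all of them. It *decides* a point if all such classifiers give that point the same value. Let $load(e,S)$ be the number of chains that contain an undecided point of $P_e$.

The procedure $complete(e,S)$ produces a report on $e$. It copies the decided values, and runs binary search on the undecided points of $P_e$ in each chain. Its cost is at most $L\cdot load(e,S)$. If $e$ is good and the decided values on $P_e$ agree with $\mathcal F^*$, the report is clean.

A *reader of cost $c$* is a deterministic procedure $\rho$ that, given any $e\in U$, produces a report $\rho(e)$ with at most $c$ probes. Let $\beta(\rho)$ be the fraction of $U$ on which $\rho(e)$ is dirty.

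**Lemma 4.** *Let $m,t\ge1$ be integers. By calling a reader $\rho$ at most $2mt^3$ times, we can construct a reader $\rho'$ of cost $t+2wt^2L/m$ such that $\mathbf E[\beta(\rho')]\le\beta(\rho)+3/t$.*

*Proof.* Draw $m$ entities of $U$ uniformly and independently, and read them with $\rho$. Let $\mathcal S$ be the family of all consistent subsets of the $m$ reports, so $|\mathcal S|\le2^m$.

Set $\theta=2wt/m$. Say that $S\in\mathcal S$ *serves* $e$ if $load(e,S)\le\theta$ and $\rho(e)$ agrees with every value that $S$ decides on $P_e$.

Draw a second, independent sample of $mt^3$ entities, and read it with $\rho$ as well. Build a list greedily: while some $S\in\mathcal S$ serves more than a $1/t$ fraction of this sample beyond what the list already serves, append $S$. The final list has fewer than $t$ members.

*The new reader.* Given $e$, compute the candidate report $complete(e,S)$ for every $S$ on the list with $load(e,S)\le\theta$. While two different candidates remain, probe a point where they differ, and drop the candidates that are wrong there. Output the remaining candidate, or the all-0 report if there was none. The cost is at most $t\theta L+t$, as claimed.

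Suppose that $\rho(e)$ is clean and some $S$ on the list serves $e$. Then $complete(e,S)$ is clean. It agrees with every label on $P_e$, so it is never dropped, and $\rho'(e)$ is clean. It remains to show that the entities which have a clean $\rho(e)$ but are not served by the list form an expected fraction at most $3/t$ of $U$.

*One member of $\mathcal S$ serves most of them.* Let $S^*\in\mathcal S$ consist of the clean reports of the first sample. The algorithm does not know which member this is. Every value that $S^*$ decides agrees with $\mathcal F^*$. So $S^*$ serves an entity with a clean $\rho(e)$ unless its load exceeds $\theta$.

Fix a chain. Consider the entities that have a clean $\rho(e)$ and own a point of this chain with $\mathcal F^*=1$. Sort them by their lowest such point, from low to high. If the first sample contains any of the first $r$ of them, then $S^*$ decides all such points of the $r$-th. The expected number of them with an undecided point of this kind is therefore at most
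$$\sum_{r=1}^{|U|}\Big(1-\frac r{|U|}\Big)^m\le\frac{|U|}{m+1}.$$
The points with $\mathcal F^*=0$ are symmetric. Summing over chains, the entities with a clean $\rho(e)$ have expected total load at most $2w|U|/m$. Those with load above $\theta$ thus form an expected fraction at most $1/t$ of $U$.

*The list is nearly as good as $S^*$.* Condition on the first sample. For each possible list, consider the set of entities served by $S^*$ but by no member of the list. There are at most $\sum_{i<t}2^{mi}\le2^{mt}$ such sets. For the final list, this set contains at most a $1/t$ fraction of the second sample, or else the greedy loop would have continued. By Proposition 1, its expected fraction of $U$ is at most
$$\frac1t+\sqrt{\frac{mt}{mt^3}}=\frac2t.$$
Adding the two bounds gives $3/t$. □

**Corollary 1.** *For any integer $t\ge1$, with $O(wt^5L^2)$ probes we can construct a reader $\rho$ of cost $4t^2$ such that $\mathbf E[\beta(\rho)]\le\beta_0+6L/t$, where $\beta_0$ is the fraction of $U$ that is bad.*

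*Proof.* The reader $complete(\cdot,\emptyset)$ has cost $wL$, and its $\beta$ equals $\beta_0$. Starting from it, apply Lemma 4 with $m=1,2,4,\dots$, stopping after the first $m\ge wL$. There are at most $2L$ stages, each adding at most $3/t$ to $\mathbf E[\beta]$.

Since $m<2wL$ throughout, the reader produced with parameter $m$ has cost at most $4wt^2L/m$. For the last stage, this is at most $4t^2$. The reader *used* with parameter $m$ has cost at most $8wt^2L/m$. That stage therefore makes at most $2mt^3\cdot8wt^2L/m=16wt^5L$ probes. □

### 3.2 A Summary of the Input

A *summary* is a finite collection of reports with positive weights, each report being satisfied by some monotone classifier. Write $D$ for the total weight of its dirty reports. Write $v(\mathcal F)$ for the total weight of the clean reports that $\mathcal F$ violates. The algorithm knows neither quantity.

**Lemma 5.** *For any $0<\delta\le1/4$, at expected cost $O(wL^7/\delta^{10})$ we can build a summary such that every monotone $\mathcal F$ obeys*
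$$error(\mathcal F)\le D+v(\mathcal F)+\xi,\tag{1}$$
*where $\xi$ does not depend on $\mathcal F$, $\mathbf E[D]\le(1+\delta)k$, and $\mathbf E[\xi]\le\delta k$.*

*Proof.* Set $\Lambda=\lceil56/\delta\rceil$ and $t=\lceil192\Lambda L/\delta\rceil$. Obtain $U$ and $g$ from Lemma 1, so that $\mathbf E[|U|]\le16\Lambda k$.

For each $e\notin U$, include the restriction of $g$ to $P_e$, with weight 1. If $U\ne\emptyset$, build the reader $\rho$ of Corollary 1. Then draw $M=wLt^2$ new entities of $U$ uniformly and independently, and include each of their reports with weight $|U|/M$. Finally, replace any report that no monotone classifier satisfies with the all-0 report. This affects only dirty reports.

The expected cost is that of Lemma 1 plus $O(wt^5L^2)+4t^2M$, which is $O(wL^7/\delta^{10})$. The bad entities inside and outside $U$ number $k$ in total, so
$$\mathbf E[D]\le k+\frac{28k}\Lambda+\frac{6L}t\,\mathbf E[|U|]\le(1+\delta)k.$$

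Let $Q(\mathcal F)$ be the set of entities that are bad or own a point where $\mathcal F\ne\mathcal F^*$. It contains every entity that $\mathcal F$ fails. Any report on an entity of $Q(\mathcal F)$ is dirty or violated by $\mathcal F$. Hence the reports on $Q(\mathcal F)$ weigh at most $D+v(\mathcal F)$.

Let $\xi$ be the largest absolute difference, over monotone $\mathcal F$, between $|Q(\mathcal F)|$ and the weight of the reports on $Q(\mathcal F)$. Then (1) holds. Entities outside $U$ contribute nothing to this difference. Applying Proposition 1 to the at most $2^{wL}$ sets $Q(\mathcal F)\cap U$ gives $\mathbf E[\xi]\le\mathbf E[|U|]/t\le\delta k$. □

### 3.3 Choosing the Classifier

Minimizing the weight of the violated reports would give $v(\mathcal F)\le D$, and hence a ratio near 2. To do better, we hedge over which reports are dirty.

Let $\omega_i$ be the weight of the $i$-th report. For a distribution $\mu$ over the monotone classifiers, let $q_i$ be the probability that a draw from $\mu$ satisfies that report. Choose $\mu$ to maximize $\sum_i\omega_i\ln q_i$, the objective of proportional fairness [9]. The uniform distribution makes every $q_i$ positive, so a maximizer exists and also has every $q_i>0$.

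Moving $\mu$ towards the point mass at $\mathcal F^*$ cannot increase the objective. Differentiating in that direction gives
$$\sum_{i\text{ satisfied by }\mathcal F^*}\frac{\omega_i}{q_i}\le\sum_i\omega_i.$$
As $\mathcal F^*$ satisfies every clean report, it follows that
$$\sum_{i\text{ clean}}\omega_i\,\frac{1-q_i}{q_i}\le D.\tag{2}$$

Now draw five independent classifiers from $\mu$ with probability $3/5$, and seven with probability $2/5$. Return their pointwise majority $\mathcal F$, which is monotone.

**Proposition 2.** *$\mathcal F$ violates the $i$-th report with probability at most $(1-q_i)/(2q_i)$.*

*Proof.* See Appendix B. □

By (2) and Proposition 2, the expectation of $v(\mathcal F)$ given the summary is at most $D/2$. Then (1) yields
$$\mathbf E[error(\mathcal F)]\le\tfrac32(1+\delta)k+\delta k.$$
Taking $\delta=\epsilon/3$ proves the first bullet of Theorem 1.

## 4 RATIOS BELOW 3/2

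### 4.1 Lower Bounds

Both lower bounds come from one construction. Fix integers $k,h\ge1$. There are $4k$ entities: $a_1,b_1,\dots,a_k,b_k$, and $2k$ *guards*. They own $n=2k(h+2)$ points of three kinds.

- *Duel points.* For each $i$, a label-1 point of $a_i$ is dominated by a label-0 point of $b_i$. Points of different duels are incomparable, and no point of another kind dominates a duel point.
- *Filler points.* Each $a_i$ and each $b_i$ owns $h$ of these. Independently for each $i$, one of the $2h$ filler points of $a_i$ and $b_i$ is chosen uniformly and given label 1. We call it the $i$-th *needle*. All other filler points have label 0.
- *Guard points.* Each guard owns one point of label 0, which dominates all the filler points.

Every monotone classifier errs on a point of each duel, so its error is at least $k$. To attain $k$, map all filler and guard points to 0. Map both points of duel $i$ to 0 if $a_i$ owns the needle, and to 1 otherwise. This classifier fails only the owners of the needles.

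**Lemma 6.** *If an algorithm has expected error at most $(3/2-\epsilon)k$ on all these inputs, then its expected cost on one of them is at least $\epsilon kh$.*

*Proof.* A classifier that maps a filler point to 1 fails all $2k$ guards, while the all-0 classifier has error at most $2k$. So we may assume that the output maps every filler point to 0, and thus fails the owner of every needle.

Define the *loser* of duel $i$ to be $a_i$ if the output maps the duel point of $a_i$ to 0, and $b_i$ otherwise. The output fails every loser. Hence its error is at least $k+\sum_iZ_i$, where $Z_i$ indicates that the loser of duel $i$ does not own needle $i$.

Let $C_i$ count the probes on the filler points of $a_i$ and $b_i$. Fix the algorithm's random bits and all needles but the $i$-th. Consider the run in which all these $2h$ filler points have label 0. Suppose that it probes $r$ distinct ones. The actual run is identical until the needle is probed.

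At least $h-r$ of the positions unprobed in this run belong to the entity that is not its loser. So $\mathbf E[Z_i]\ge(h-r)/(2h)$.

If the needle is the $j$-th probed position, then $C_i\ge j$. If it is none of them, then $C_i\ge r$. So $\mathbf E[C_i]\ge r/2$, and therefore
$$\mathbf E[Z_i]\ge\frac12-\frac{\mathbf E[C_i]}h.$$
Remove the conditioning and sum over $i$. On the random input, the expected error is at least $3k/2-\mathbf E[\text{cost}]/h$. The lemma follows by averaging. □

It remains to place the points. In the plane, boxes along the main diagonal make groups of points comparable, and boxes along the anti-diagonal make them incomparable.

**Second Bullet of Theorem 1.** Put all the filler points, followed by the guard points, on one chain. Put the $k$ duels above this chain. The width is $k$, and for $k=1$ the whole input lies on a line. Since $n\le6kh$, Lemma 6 gives cost at least $\epsilon n/6$.

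**Second Bullet of Theorem 2.** Take $k=\lfloor w/2\rfloor$ and $h=\lceil w/2\rceil$. Arrange the filler points in $h$ mutually incomparable chains, each holding one point of every $a_i$ and every $b_i$. Put the guard points on a chain above them. Make the duels incomparable with all the filler and guard points.

The width is $h+k=w$. The points of each entity are pairwise incomparable, so the input is coherent. Lemma 6 gives cost at least $\epsilon\lfloor w^2/4\rfloor$.

### 4.2 An Algorithm for Coherent Inputs

On a coherent input, $complete(e,\emptyset)$ reveals the true labels of any entity, good or bad, with at most $wL$ probes. We use the summary to find $O(k/\delta)$ entities, in expectation, to which such reading can be confined.

Build the summary of Lemma 5 and the distribution $\mu$ of Section 3.3. Call an entity outside $U$ *settled* if its report has $q_i\ge1-\delta$. Let $V$ be the set of all other entities. Let $\mathbb C$ be the set of monotone classifiers that satisfy the reports of all settled entities.

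By (2), the clean reports with $q_i<1-\delta$ weigh at most $D/\delta$. Hence $|V|\le|U|+D+D/\delta$, and $\mathbf E[|V|]=O(k/\delta)$.

**Lemma 7.** *Some $\mathcal F^\circ\in\mathbb C$ has $error(\mathcal F^\circ)\le(1+2\delta)D+\xi$.*

*Proof.* Let $P^1$ be the set of points that dominate a point given value 1 by a settled entity's report. Let $P^0$ be the set of points dominated by a point given value 0 by such a report. A draw from $\mu$ maps any given point of $P^j$ to $j$ with probability at least $1-\delta>1/2$. So $P^0$ and $P^1$ are disjoint.

Define $\mathcal F^\circ$ to be 1 on $P^1$, 0 on $P^0$, and $\mathcal F^*$ elsewhere. It is monotone because $P^1$ is closed upwards and $P^0$ is closed downwards. Hence $\mathcal F^\circ\in\mathbb C$.

If $\mathcal F^\circ$ violates a clean report, then that report assigns $1-j$ to a point of $P^j$ for some $j$, and so has $q_i\le\delta$. By (2), $v(\mathcal F^\circ)\le\delta D/(1-\delta)\le2\delta D$. Now apply (1). □

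All classifiers in $\mathbb C$ agree on the points of the settled entities, so their errors differ only on $V$. If $V$ is empty, return any of them. Otherwise, draw $\lceil wL/\delta^4\rceil$ entities of $V$ uniformly and independently, and read them exactly. Return a classifier in $\mathbb C$ that fails the fewest members of this sample.

By Proposition 1, its error exceeds that of $\mathcal F^\circ$ by at most $2\delta^2|V|$ in expectation. The overall expected error is thus $(1+O(\delta))k$, and the additional cost is $O(w^2L^2/\delta^4)$. Taking $\delta$ to be a small enough constant multiple of $\epsilon$ completes the proof of Theorem 2.

## 5 CONCLUSIONS

We have studied active monotone classification with the error counted by entity. The dominance width still determines the probing cost, up to logarithmic factors, for every constant ratio above $3/2$. Below $3/2$, the worst-case cost becomes linear in $n$ in general, and quadratic in $w$ for ratios above 1 on coherent inputs. No such threshold above 1 exists when pairs are counted.

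Two questions remain open. First, what is the best ratio achievable with $\tilde O(w)$ probes in polynomial time? Theorem 3 gives 38, while vertex cover is an obstacle only below 2. Second, what is the cost at ratio exactly $3/2$?

## A: PROOF OF PROPOSITION 1

Counting both signs, the quantity in question is the maximum $Z$ of at most $2^{\lambda+1}$ differences. By Hoeffding's lemma, each difference $X$ satisfies $\mathbf E[e^{sX}]\le e^{s^2/(8M)}$ for all $s>0$. Jensen's inequality then gives
$$\mathbf E[Z]\le\frac{(\lambda+1)\ln2}s+\frac s{8M}.$$
The best choice of $s$ makes the right-hand side $\sqrt{(\lambda+1)\ln2/(2M)}$, which is at most $\sqrt{\lambda/M}$.

## B: PROOF OF PROPOSITION 2

If a majority of the drawn classifiers satisfy a report, so does their pointwise majority. Write $q_i=(1+x)/2$ with $-1<x\le1$. Among $r$ independent draws, a majority satisfy the report with probability $(1+\phi_r(x))/2$, where expanding the binomial tail gives
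$$\phi_5(x)=\frac{15x-10x^3+3x^5}8,\qquad\phi_7(x)=\frac{35x-35x^3+21x^5-5x^7}{16}.$$
Our mixture corresponds to
$$\phi(x)=\tfrac35\phi_5(x)+\tfrac25\phi_7(x)=\frac{16x-13x^3+6x^5-x^7}8.$$
Direct multiplication shows that
$$8\big[(1+x)\phi(x)-2x\big]=x^2(1-x)\big(16+3x-4x^3-10x^2+2x^4+x^5\big).$$
On $[-1,1]$ we have $|3x-4x^3|\le1$, so the last factor is at least $16-1-10-1>0$. Hence $\phi(x)\ge2x/(1+x)$. The report is therefore violated with probability at most
$$\frac{1-\phi(x)}2\le\frac{1-x}{2(1+x)}=\frac{1-q_i}{2q_i}.$$
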